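# A Modified Newton's Algorithm with log log Evaluation Complexity for Convex Gevrey Functions That Have a Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hendrata and Subramanian proved that a regularized Newton's algorithm with Armijo line search converges globally, and eventually quadratically, for strictly convex functions whose Hessian is Lipschitz and is positive definite at the minimizer. We add one trial point to each iteration and keep this conclusion. For every convex $C^\infty$ function with a minimizer, the new algorithm reaches accuracy $\varepsilon$ in value after $O(\min_q q^{-1}\log(M_q/\varepsilon))$ evaluations, where $M_q\ge q!$ bounds the $q$-th derivative of the gradient near a minimizer. No uniqueness or growth condition is needed. For Gevrey functions the bound is $O(\log\log(1/\varepsilon))$. If $M_q\ge (q!)^s$ for some $s>1$, no deterministic or randomized method improves its order on the corresponding class. The upper bound also holds for the residual of a solvable $C^\infty$ monotone equation. The bounds are asymptotic as $\varepsilon\to0$, the constants depend on the dimension and the function, and arithmetic between evaluations is not counted.

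**AMS Subject Classification:** 90C25, 90C60, 65K05, 49M15

**Key Words:** Newton's method, Armijo line search, degenerate minimizer, Gevrey class, cutting planes

## 1. Introduction

Let $D\subset\mathbb R^n$ be open and convex, let $f:D\to\mathbb R$ be convex, and suppose that the problem

$$\min_{x\in D} f(x) \tag{1.1}$$

has a solution $x^*$. Hendrata and Subramanian [7] study the *Modified Newton's Algorithm*

$$x_{i+1}=x_i-\lambda_i\{\nabla^2 f(x_i)+E(x_i)\}^{-1}\nabla f(x_i), \tag{1.2}$$

where $\lambda_i\le1$ is an Armijo stepsize and $E(x)$ is a Lipschitz matrix function that vanishes at $x^*$ and is positive definite elsewhere, for instance $\|\nabla f(x)\|I$. Their main result [7, Theorem 3.3] gives global and eventually quadratic convergence when $f$ is strictly convex, $\nabla^2f$ is Lipschitz and $\nabla^2f(x^*)$ is positive definite. Accuracy $\varepsilon$ then costs $O(\log\log(1/\varepsilon))$ iterations. The last hypothesis cannot be omitted: for $f(x)=x^4$, algorithm (1.2) is at best linearly convergent.

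Several weaker hypotheses are known to give fast convergence. Li, Fukushima, Qi and Yamashita [12] obtain a quadratic rate from a local error bound, and Lee and Wright [9] obtain superlinear rates from Hölderian error bounds with suitable exponents. For functions that are uniformly convex of degree $q$, tensor methods of order $p>q-1$ converge with order $p/(q-1)$; see Doikov and Nesterov [4] and Welzel, Liu, Hauser and Cartis [21]. Gebken and Ulbrich [5] combine cutting planes with higher order expansions under a growth condition of finite order. Karapetyants, Kolmogorov and Zapata [8] treat singular polynomial systems of corank one.

None of these results applies if $f$ grows more slowly than every power of the distance from its minimizers. Without a growth condition there are dimension-free sublinear rates, such as those of Mishchenko [14] and Doikov [3]. In fixed dimension, the center of gravity method of A.Yu. Levin [10] and Newman [16] needs $O(\log(1/\varepsilon))$ evaluations.

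In this paper we determine how much smoothness can take the place of nondegeneracy. If $F=\nabla f$ is $C^\infty$, there are numbers $M_q\ge q!$ such that

$$\|D^qF(x)\|\le M_q\quad\text{for all } q\ge1 \text{ and all } x \text{ in a fixed neighborhood of } x^*. \tag{1.3}$$

We call $f$ *Gevrey of order* $s\ge1$ near $x^*$ if one can take $M_q=B^q(q!)^s$ with $B\ge1$. Order one means analytic. Every order $s>1$ allows minimizers at which all derivatives vanish. For $0<\varepsilon<1/e$ put

$$\Lambda(\varepsilon)=\min_{q\ge1}\ \frac1q\log\frac{M_q}{\varepsilon}. \tag{1.4}$$

We add to each iteration of (1.2) one trial point, supplied by an auxiliary search. Theorem 3.4 shows that the resulting algorithm keeps the conclusion of [7] and reaches accuracy $\varepsilon$ in value after $O(\Lambda(\varepsilon))$ evaluations on every convex $C^\infty$ function with a minimizer. The algorithm does not use the numbers $M_q$. For Gevrey functions the bound is $O(\log\log(1/\varepsilon))$, however degenerate the minimizers are.

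Theorem 4.1 gives a lower bound of the same order whenever $M_q\ge(q!)^s$ with $s>1$, even for randomized methods that see all derivatives. Among such classes with $M_q^{1/q}$ nondecreasing, the log log complexity is therefore attainable exactly on those satisfying a Gevrey bound (Corollary 4.2). The theorem also shows that the distance to the minimizer cannot in general converge faster than linearly.

These results concern evaluation counts as $\varepsilon\to0$, in exact arithmetic. The search computes centroids and solves polynomial systems, and its constants are large. We make no claim of practical efficiency.

The search uses centers of gravity [10], [16], cuts obtained from regularized Newton steps as in Solodov and Svaiter [20], and subproblems on small balls, for which compare Carmon et al. [2]. Several searches share the evaluations, as in the universal search of L.A. Levin [11]. The main point is that polynomial models of a *fixed* degree suffice, although the minimizing $q$ in (1.4) tends to infinity. This rests on an error bound relative to the subspace of flat directions (Theorem 2.2), and on a step that squares the accuracy across this subspace while keeping the progress made along it (Lemma 3.2).

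Norms are Euclidean or the induced operator norms, and $\log$ is the natural logarithm. We abbreviate $f(x_i)$ and $f(x^*)$ to $f_i$ and $f_*$. A map $F:D\to\mathbb R^n$ is *monotone* if

$$F(y)^T(z-y)\le F(z)^T(z-y)\quad\text{for all } y,z\in D. \tag{1.5}$$

Gradients of convex functions are monotone.

With $L=\log(1/\varepsilon)$, the inequality $q!\ge(q/e)^q$ gives

$$q^{-1}\log((q!)^s/\varepsilon)\ge s(\log q-1)+L/q\ge s\log(L/s).$$

From the case $s=1$ and from $M_q\ge1$ we get

$$\Lambda(\varepsilon)\ge\log\log(1/\varepsilon),\qquad \Lambda(\varepsilon^2)\le2\Lambda(\varepsilon). \tag{1.6}$$

Taking $q=\lceil L\rceil$ for an upper bound, we also get

$$\Lambda(\varepsilon)=s\log\log(1/\varepsilon)+O(1)\quad\text{if } M_q=B^q(q!)^s. \tag{1.7}$$

## 2. Flat Directions and an Error Bound

In this section $F:D\to\mathbb R^n$ is monotone and $C^\infty$, and has a zero $x^*$, which we move to the origin. Let $K\subset D$ be compact and convex with $0$ in its interior, and put

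$$Z_\varepsilon=\{x\in K:\|F(x)\|\le\varepsilon\}.$$

The constants in $O(\cdot)$, and the meaning of "small", may depend on $F$, $K$ and fixed integer exponents. They do not depend on the points considered. We begin with a quantitative form of the argument of Minty [13].

**Lemma 2.1.** *For small $\varepsilon>0$, every $z$ in the convex hull of $Z_\varepsilon$ satisfies $\|F(z)\|=O(\sqrt\varepsilon)$.*

*Proof.* Assume $F(z)\ne0$ and put $w=z-\sqrt\varepsilon\,F(z)/\|F(z)\|$. For small $\varepsilon$ this point lies in a fixed compact convex neighborhood of $K$ in $D$, on which $F$ has a Lipschitz constant $C_1$. For $x\in Z_\varepsilon$, (1.5) gives

$$F(w)^T(x-w)\le F(x)^T(x-w)\le C_2\varepsilon.$$

The left side is affine in $x$, so the bound also holds at $x=z$. Hence

$$\sqrt\varepsilon\,\big(\|F(z)\|-C_1\sqrt\varepsilon\big)\le F(w)^T(z-w)\le C_2\varepsilon.\qquad\square$$

Call $v\in\mathbb R^n$ a *flat direction* if all derivatives of $t\mapsto F(tv)$ vanish at $t=0$. Let $V$ be the set of flat directions. Taylor's theorem gives, for every $q\ge1$,

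$$\|F(v)\|\le\|v\|^q\max_{x\in[0,v]}\|D^qF(x)\|,\qquad v\in V\cap K. \tag{2.1}$$

For convex functions, orders of vanishing along lines and the subspaces they define are familiar from Bruna, Nagel and Wainger [1] and Schulz [18]. The next theorem uses these ideas for monotone maps, with infinite orders allowed.

**Theorem 2.2.** *Under the assumptions of this section:*

1. *$V$ is a linear subspace.*
2. *Let $P$ be the orthogonal projection onto $V^\perp$. There is an integer $m\ge1$, independent of $K$, such that for small $\varepsilon$,*
$$x\in Z_\varepsilon\ \Rightarrow\ \|Px\|\le\varepsilon^{1/(4m)}. \tag{2.2}$$
3. *Fix an integer $a\ge1$. For small $\rho>0$,*
$$x\in Z_{\rho^a},\ h\in V,\ \|h\|\le4\rho\ \Rightarrow\ \|F(x+h)\|=O(\rho^{a/2}). \tag{2.3}$$

*Proof.* The set $V$ is closed under scalar multiplication. Let $v,w\in V$ and $q\ge1$. For small $t\neq0$, both $2tv$ and $2tw$ belong to $Z_{|t|^q}$. Lemma 2.1, applied to their midpoint, gives $\|F(t(v+w))\|=O(|t|^{q/2})$. Since $q$ is arbitrary, $v+w\in V$.

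For the second conclusion, take $m=1$ if $V=\mathbb R^n$. Otherwise let $a_j(u)$ be the $j$-th Taylor coefficient of $t\mapsto F(tu)$ at $0$. It is continuous in $u$, and for each unit vector $u\in V^\perp$ some $a_j(u)$ is nonzero. By compactness there is an $m$ such that $\max_{1\le j\le m}\|a_j(u)\|$ is bounded away from zero on the unit sphere of $V^\perp$.

On polynomials of degree at most $m$, the maximum norm on $[0,1]$ is equivalent to the largest norm of a coefficient. Apply this to the Taylor polynomial of $t\mapsto F(tu)$, whose remainder is $O(\|u\|^{m+1})$. Since $a_j$ is homogeneous of degree $j$, we obtain $c>0$ with

$$\max_{0\le t\le1}\|F(tu)\|\ge c\|u\|^m\quad\text{for all small } u\in V^\perp. \tag{2.4}$$

Now let $x\in Z_\varepsilon$, and put $u=Px$, $v=x-u$ and $\theta=\varepsilon^{1/(8m)}$. By (2.1) with $q=8m+1$, we have $-\theta v\in Z_\varepsilon$ for small $\varepsilon$. The point

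$$u'=\frac{\theta}{1+\theta}\,x+\frac1{1+\theta}(-\theta v)=\frac{\theta}{1+\theta}\,u$$

therefore lies in the convex hull of $Z_\varepsilon$, and so does the segment $[0,u']$. Lemma 2.1 and (2.4) give $\|u'\|^m=O(\sqrt\varepsilon)$. Thus $\|u\|=O(\varepsilon^{3/(8m)})$, which implies (2.2).

For the third conclusion, put $\theta=\sqrt\rho$ and $z_j=(1-j\theta)(x+h)$ for $0\le j\le a$. For $j\ge1$,

$$z_j=(1-j\theta)x+j\theta h_j,\qquad h_j=\frac{1-j\theta}{j\theta}\,h\in V,\qquad\|h_j\|\le4\theta.$$

By (2.1) with $q=2a+1$, we have $h_j\in Z_{\rho^a}$ for small $\rho$. Lemma 2.1 then gives $\|F(z_j)\|=O(\rho^{a/2})$ for $1\le j\le a$. The points $z_j$ are equally spaced on a line, with spacing $O(\theta)$, so their $a$-th difference satisfies

$$\sum_{j=0}^a(-1)^j\binom aj F(z_j)=O(\theta^a)=O(\rho^{a/2}).$$

Solving for $F(z_0)=F(x+h)$ proves (2.3). □

## 3. Cutting Planes and the Modified Newton's Algorithm

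We first describe the auxiliary searches for a continuous monotone map $F:D\to\mathbb R^n$. Fix compact convex polytopes $Q_1\subset Q_2\subset\cdots\subset D$ whose interiors cover $D$. If $D=\mathbb R^n$, one may take $Q_k=[-k,k]^n$. For each $k$ fix $\rho_k\in(0,1/2]$ such that

$$K_k=\{x:\operatorname{dist}(x,Q_k)\le(\sqrt n+5)\rho_k\}\subset D.$$

**The regularized step.** Fix $k$, and let a center $c$, a radius $\rho$ and a number $\mu>0$ be given. Let $G$ be the unique polynomial map of total degree at most $3k$ that agrees with $F$ at the points $c+\rho\alpha/(3k)$, where $\alpha$ runs over the vectors of nonnegative integers with sum at most $3k$. Choose $y$ and $\nu\ge\mu$ such that

$$G(y)=\nu(c-y),\qquad\|y-c\|\le2\rho,\qquad\nu=\mu\ \text{ if }\ \|y-c\|<2\rho, \tag{3.1}$$

and evaluate $F(y)$. We write $y=T(c,\rho,\mu)$.

A solution of (3.1) exists by Brouwer's theorem: take a fixed point of the map that sends $y$ to the projection of $c-G(y)/\mu$ on the ball $\|y-c\|\le2\rho$. The step uses $\binom{n+3k}{n}+1$ evaluations. If $G$ were the linearization of $\nabla f$ at $c$, then (3.1) would give the modified Newton step $y=c-\{\nabla^2f(c)+\nu I\}^{-1}\nabla f(c)$.

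**The $k$-th search.** The search keeps a finite set $Y$ and a radius $\rho$, initially $Y=\emptyset$ and $\rho=\rho_k$. They define the polytope

$$\Omega(Y,\rho)=\big\{z\in Q_k+[-\rho,\rho]^n:\ F(y)^T(z-y)\le\rho\|F(y)\|\ \text{ for all } y\in Y\big\}. \tag{3.2}$$

It repeats the following *pass*.

1. If $\Omega(Y,\rho)$ has empty interior, halt. Otherwise let $c$ be its centroid, compute $\bar y=T(c,\rho,\rho^{3k})$, and add $\bar y$ to $Y$.
2. If $F(\bar y)^T(c-\bar y)>\rho\|F(\bar y)\|$, the pass ends and is called a *cutting pass*.
3. Otherwise add to $Y$ the $2n$ points $T(\bar y+\rho b,\rho,\rho^k)$, where $b$ runs over the coordinate unit vectors and their negatives. Then replace $\rho$ by $\rho^2$. This is a *reducing pass*.

All balls used in these steps lie in $K_k$. Let $\eta(\rho)$ be the supremum of the interpolation error $\|F-G\|$ on the ball of radius $2\rho$ about $c$, over all such balls in $K_k$. The interpolation operator reproduces polynomials of degree $3k$, and its norm for the maximum norm on the ball is independent of $c$ and $\rho$. Comparing $F$ with $F(c)$, or with its Taylor polynomial, we find that as $\rho\to0$,

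$$\eta(\rho)\to0,\qquad\text{and}\qquad\eta(\rho)=O(\rho^{3k+1})\ \text{ if } F\in C^\infty. \tag{3.3}$$

**Lemma 3.1.** *Let $F$ be continuous and monotone, with a zero $x^*\in Q_k$. Then:*

1. *A cutting pass multiplies the volume of $\Omega(Y,\rho)$ by at most $1-1/e$.*
2. *The $k$-th search never halts, and it makes infinitely many reducing passes.*
3. *In a reducing pass that starts with radius $\rho$, we have $\|F(\bar y)\|\le2\rho^{3k+1}+4\eta(\rho)$.*

*Proof.* After a cutting pass, each point $z$ of the new polytope satisfies $F(\bar y)^T(z-c)<0$. By the theorem of Grünbaum [6], a hyperplane through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume on either side. This proves the first conclusion.

By (1.5), $F(y)^T(x^*-y)\le0$ for every $y$. Hence $\Omega(Y,\rho)$ always contains the ball of radius $\rho$ about $x^*$. The search therefore cannot halt, and only finitely many cutting passes can occur with a given radius.

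Finally, consider a reducing pass. If $\|\bar y-c\|<2\rho$, then (3.1) gives $\|F(\bar y)\|\le2\rho^{3k+1}+\eta(\rho)$. Otherwise $G(\bar y)^T(c-\bar y)=2\rho\|G(\bar y)\|$, and so

$$\rho\|F(\bar y)\|\ge F(\bar y)^T(c-\bar y)\ge2\rho\big(\|F(\bar y)\|-2\eta(\rho)\big).$$

This gives $\|F(\bar y)\|\le4\eta(\rho)$. □

For smooth $F$, let $V$, $P$ and $m$ be as in Theorem 2.2, and put $d=\dim V^\perp$. We measure progress by

$$\Phi=\log\big(\rho^{-d}\operatorname{vol}\Omega(Y,\rho)\big). \tag{3.4}$$

A cutting pass lowers $\Phi$ by more than $1/3$. The next lemma shows that a reducing pass raises it by at most a constant, although $\rho$ is squared.

**Lemma 3.2.** *Let $F$ be monotone and $C^\infty$, with a zero $x^*$ in the interior of $Q_k$, and let $k\ge16m$. In every reducing pass that starts with a sufficiently small radius $\rho$, we have $\|F(\bar y)\|\le\rho^{3k}$, and $\Phi$ increases by at most $n\log(4\sqrt n)$.*

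*Proof.* Take $x^*=0$ and $K=K_k$. The bound on $F(\bar y)$ follows from Lemma 3.1 and (3.3). Fix one of the vectors $b$ in step 3, and put

$$c=\bar y+\rho b,\qquad y=T(c,\rho,\rho^k),\qquad g=\rho^{-k-1}F(y).$$

Note that $\|y-\bar y\|\le3\rho$. We shall prove that

$$g=Pb+O(\rho^3). \tag{3.5}$$

By (1.5),

$$G(y)^T(\bar y-y)\le3\rho\big(\|F(\bar y)\|+\eta(\rho)\big)=O(\rho^{3k+1}).$$

If $\|y-c\|=2\rho$, then (3.1) would give

$$G(y)^T(\bar y-y)=\nu(c-y)^T(c-y-\rho b)\ge2\rho^{k+2},$$

which is impossible for small $\rho$. Hence $\nu=\rho^k$ and

$$g=\frac{c-y}{\rho}+O(\rho^{2k})=b+\frac{\bar y-y}{\rho}+O(\rho^{2k}). \tag{3.6}$$

In particular $\|g\|\le3$, and both $y$ and $\bar y$ belong to $Z_{\rho^k}$. Since $k\ge16m$, (2.2) gives

$$\|Py\|\le\rho^4,\qquad\|P\bar y\|\le\rho^4. \tag{3.7}$$

It follows from (3.6) that $Pg=Pb+O(\rho^3)$.

To estimate the component of $g$ in $V$, let $v\in V$ be a unit vector, and put

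$$h=(I-P)(y-\bar y)+\rho v,\qquad z=\bar y+h.$$

Then $h\in V$ and $\|h\|\le4\rho$, so (2.3) with $a=3k$ gives $\|F(z)\|=O(\rho^{3k/2})$. By (3.7), $z-y=\rho v+O(\rho^4)$. Monotonicity now yields

$$\rho\,g^Tv\le\rho^{-k-1}\|F(z)\|\,\|z-y\|+O(\rho^4)=O(\rho^{k/2})+O(\rho^4)=O(\rho^4).$$

Since $v$ is arbitrary, $(I-P)g=O(\rho^3)$. This proves (3.5).

Let $\Omega$ and $\Omega'$ be the polytopes before and after the pass. Every $z\in\Omega'$ satisfies $g^T(z-y)\le\rho^2\|g\|$. As $z$ and $y$ lie in the bounded set $K$, (3.5) and (3.7) give

$$b^TPz\le\rho^2+O(\rho^3)\le2\rho^2.$$

This holds for all $2n$ vectors $b$. Hence $\|Pz\|\le2\sqrt n\,\rho^2$ on $\Omega'$.

By (3.2), every point within distance $\rho-\rho^2$ of $\Omega'$ belongs to $\Omega$. The linear map $I+(4\sqrt n\,\rho)^{-1}P$ moves each point of $\Omega'$ by at most $\rho/2\le\rho-\rho^2$, so it maps $\Omega'$ into $\Omega$. Its determinant is at least $(4\sqrt n\,\rho)^{-d}$. Therefore

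$$\rho^{-2d}\operatorname{vol}\Omega'\le(4\sqrt n)^d\,\rho^{-d}\operatorname{vol}\Omega.\qquad\square$$

**Theorem 3.3.** *Suppose that:*

1. *$F:D\to\mathbb R^n$ is monotone and $C^\infty$, and $F(x^*)=0$.*
2. *The bounds (1.3) hold, with $M_q\ge q!$.*
3. *$k\ge16m$, and $x^*$ is in the interior of $Q_k$.*

*Then there is a constant $C$, depending only on $n$ and $k$, such that for all sufficiently small $\varepsilon$ the $k$-th search evaluates $F$ at a point $y\in K_k$ with $\|F(y)\|\le\varepsilon$ within its first $C\Lambda(\varepsilon)$ evaluations.*

*Proof.* Take $x^*=0$. By Lemma 3.1 there is a $t_0$ such that Lemma 3.2 applies to every reducing pass after pass $t_0$. Let $\varepsilon$ be smaller than the radius at the end of pass $t_0$. Suppose that at the end of pass $t\ge t_0$,

$$\|F(y)\|>\varepsilon\quad\text{for all } y\in Y. \tag{3.8}$$

We shall bound $t$. Let $\rho$ be the radius and $\Phi_t$ the value of (3.4) at that moment.

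First, $\rho>\varepsilon$. This is clear if no reducing pass has followed pass $t_0$. Otherwise the last one started with radius $\sqrt\rho$, and Lemma 3.2 gives $\varepsilon<\|F(\bar y)\|\le\rho^{3k/2}\le\rho$. If $j$ of the first $t$ passes were reducing, then $\rho\le2^{-2^j}$. By (1.6), for small $\varepsilon$,

$$j\le\log_2\log_2(1/\varepsilon)\le2\Lambda(\varepsilon). \tag{3.9}$$

Next we bound $\Phi_t$ from below. Put $r=e^{-3\Lambda(\varepsilon)}$. For small $\varepsilon$, the ball of radius $r$ about $0$ lies in $Q_k$ and in the neighborhood in (1.3). Let $q$ attain the minimum in (1.4). If $v\in V$ and $\|v\|\le r$, then (2.1) gives

$$\|F(v)\|\le M_qr^q=M_q(\varepsilon/M_q)^3\le\varepsilon^3.$$

Let also $u\in V^\perp$ with $\|u\|\le\rho/2$, and let $y\in Y$. By (1.5),

$$F(y)^T(u+v-y)\le\frac\rho2\|F(y)\|+\varepsilon^3\operatorname{diam}K_k\le\rho\|F(y)\|.$$

The last inequality holds for small $\varepsilon$ because $\rho\|F(y)\|>\varepsilon^2$. Thus $\Omega(Y,\rho)$ contains all such points $u+v$. Its volume is at least a positive constant times $\rho^dr^{n-d}$, and hence

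$$\Phi_t\ge-3n\Lambda(\varepsilon)-O(1). \tag{3.10}$$

On the other hand, Lemmas 3.1 and 3.2 give

$$\Phi_t\le\Phi_{t_0}-\tfrac13(t-t_0-j)+jn\log(4\sqrt n).$$

Together with (3.9) and (3.10), this shows that

$$t\le\big(9n+2+6n\log(4\sqrt n)\big)\Lambda(\varepsilon)+O(1).$$

So (3.8) fails as soon as $t$ exceeds this bound. Each pass uses at most $(2n+1)\big(\binom{n+3k}{n}+1\big)$ evaluations. Since $\Lambda(\varepsilon)\to\infty$, the term $O(1)$ is absorbed for small $\varepsilon$. □

The third hypothesis holds for all large $k$, but a suitable $k$ is not known in advance. In our main theorem all the searches therefore take turns, and together they make at most one evaluation per iteration.

**Theorem 3.4.** *Let $D\subset\mathbb R^n$ be open and convex, and let $f:D\to\mathbb R$ be convex and twice continuously differentiable, with a minimizer $x^*\in D$. Fix $x_0\in D$, $0<\delta<1/2$ and an integer $J\ge0$. Let $E(x)$ be symmetric and positive definite whenever $f(x)\le f(x_0)$ and $\nabla f(x)\ne0$. For $i\ge0$ define $x_{i+1}$ as follows.*

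*(a) Write $i+1$ as $2^{k-1}$ times an odd number. Continue the $k$-th search, with $F=\nabla f$, until it has made one more evaluation, and let $w_i$ be the point of that evaluation. If the search halts or has already halted, put $w_i=x_i$.*

*(b) Put $\bar x_i=w_i$ if $f(w_i)<f_i$, and $\bar x_i=x_i$ otherwise. If $\nabla f(\bar x_i)=0$, stop and let all later iterates equal $\bar x_i$.*

*(c) Put*

$$x_{i+1}=\bar x_i+\lambda_ip_i,\qquad p_i=-\{\nabla^2f(\bar x_i)+E(\bar x_i)\}^{-1}\nabla f(\bar x_i),$$

*where $\lambda_i$ is the largest $\lambda\in\{1,2^{-1},\dots,2^{-J},0\}$ such that $\bar x_i+\lambda p_i\in D$ and*

$$f(\bar x_i)-f(\bar x_i+\lambda p_i)\ge-\delta\lambda\,\nabla f(\bar x_i)^Tp_i. \tag{3.11}$$

*Then:*

1. *The values $f_i$ are nonincreasing and converge to $f_*$. If the minimizer is unique, $x_i\to x^*$.*
2. *If $\nabla^2f(x^*)$ is positive definite, $\nabla^2f$ is Lipschitz near $x^*$ and $\|E(x)\|=O(\|x-x^*\|)$, then $x_i\to x^*$, $\lambda_i=1$ for all large $i$, and $\|x_{i+1}-x^*\|=O(\|x_i-x^*\|^2)$.*
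3. *If $f\in C^\infty(D)$ and $F=\nabla f$ satisfies (1.3) with $M_q\ge q!$, there is a constant $C$ such that for all sufficiently small $\varepsilon$,*
$$i\ge C\Lambda(\varepsilon)\ \Rightarrow\ f_i-f_*\le\varepsilon.$$
*It depends only on $n$ and on the least $k$ satisfying the third hypothesis of Theorem 3.3.*
4. *If $f\in C^\infty(D)$ is Gevrey of order $s$ near $x^*$, then with $\kappa=\lceil Cs\rceil$,*
$$f_{\kappa j}-f_*\le2^{-2^j}\quad\text{for all large } j.$$

An iteration uses at most one Hessian, two gradients and $J+2$ new function values. The iteration bounds are therefore also evaluation bounds, up to a constant factor.

*Proof.* All conclusions are immediate if the algorithm stops, so assume that it does not. The matrix in (c) is positive definite, so $p_i$ is a descent direction and

$$f_{i+1}\le f(\bar x_i)=\min\{f_i,f(w_i)\}.$$

The $k$-th search makes its $N$-th evaluation when $i+1=2^{k-1}(2N-1)$. If $y$ is among its first $N$ evaluation points, convexity therefore gives

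$$f_i-f_*\le f(y)-f_*\le\|\nabla f(y)\|\,\|y-x^*\|\quad\text{for all } i\ge2^kN. \tag{3.12}$$

Choose $k$ with $x^*\in Q_k$. By Lemma 3.1 and (3.3), this search evaluates points of the compact set $K_k$ with arbitrarily small gradients. Hence $f_i\to f_*$. If $x^*$ is the only minimizer, the minimum of $f$ on any small sphere about $x^*$ exceeds $f_*$. By convexity $f$ is at least this minimum outside the sphere, so $x_i\to x^*$.

Under the hypotheses of the second conclusion the minimizer is unique, and both $x_i$ and $\bar x_i$ tend to it. Put $H=\nabla^2f(x^*)$ and $h=\bar x_i-x^*$. Near $x^*$, the difference $f(x)-f_*$ lies between two positive multiples of $\|x-x^*\|^2$. Thus $f(\bar x_i)\le f_i$ implies $\|h\|=O(\|x_i-x^*\|)$. Also

$$\nabla^2f(\bar x_i)+E(\bar x_i)=H+O(\|h\|),\qquad\nabla f(\bar x_i)=Hh+O(\|h\|^2),$$

so $p_i=-h+O(\|h\|^2)$. Consequently

$$f(\bar x_i)-f(\bar x_i+p_i)=\tfrac12h^THh+O(\|h\|^3),\qquad-\nabla f(\bar x_i)^Tp_i=h^THh+O(\|h\|^3).$$

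Since $\delta<1/2$, (3.11) holds with $\lambda=1$ for large $i$. Then $x_{i+1}-x^*=h+p_i=O(\|x_i-x^*\|^2)$.

For the third conclusion, apply Theorem 3.3 with the least admissible $k$ and with $\varepsilon^2$ in place of $\varepsilon$, and call its constant $C'$. By (1.6), the $k$-th search finds $y\in K_k$ with $\|\nabla f(y)\|\le\varepsilon^2$ within $2C'\Lambda(\varepsilon)$ evaluations. For small $\varepsilon$, (3.12) then gives $f_i-f_*\le\varepsilon$ whenever $i\ge2^{k+1}C'\Lambda(\varepsilon)$.

Finally, in the Gevrey case (1.7) gives $\Lambda(2^{-2^j})=sj\log2+O(1)\le sj$ for large $j$. The fourth conclusion follows from the third. □

## 4. Sharpness and Examples

In this section a *method* is any measurable rule that generates points $x_1,x_2,\dots$ in $\mathbb R^n$. Each point may depend on a random seed and on the values of $f$ and of all its derivatives at the earlier points. Let $N(\varepsilon)$ be the first $j$ with $f(x_j)-f_*\le\varepsilon$, or $\infty$ if there is none.

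The construction below uses nested intervals, as in Nemirovsky and Yudin [15]. Sikorski and Trojan [19] showed that bisection is asymptotically nearly optimal for locating zeros of $C^\infty$ functions. Here we must also preserve convexity and respect a prescribed bound on every derivative.

**Theorem 4.1.** *Let $s>1$ and $M_q\ge(q!)^s$ for all $q\ge1$. There is $c>0$, depending only on $s$, with the following property. For every method there is a strictly convex $C^\infty$ function $f:\mathbb R^n\to\mathbb R$, with a minimizer $x^*$ and with $\|D^q\nabla f\|\le M_q$ on $\mathbb R^n$ for all $q\ge1$, such that with probability one:*

1. *$N(\varepsilon)\ge c\Lambda(\varepsilon)$ for all sufficiently small $\varepsilon$.*
2. *$\|x_j-x^*\|\ge\frac12\,512^{-j}$ for all large $j$.*

*Proof.* It suffices to treat $n=1$. For larger $n$, add one quarter of the sum of the squares of the other variables.

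Put $\sigma=(1+s)/2$ and $\theta=1-\sigma/s$, so that $(q!)^\sigma\le M_q^{1-\theta}$. Step functions and cutoff functions of Gevrey order $\sigma$ can be built from $\exp(-t^{-1/(\sigma-1)})$; see Rodino [17]. Choose an even function $\psi$ of this order that vanishes on $[-1/2,1/2]$, is positive elsewhere, equals $2$ outside $[-1,1]$, and has $\int_0^1\psi=2$. Define $\chi$ by $\chi''=\psi$, $\chi'(0)=0$ and $\chi(1)=1$. Then $\chi(\xi)=\xi^2$ for $|\xi|\ge1$, and $\chi(\xi)=\chi(0)<1$ for $|\xi|\le1/2$.

Let $\beta$ be a cutoff function of order $\sigma$, supported in $[-1,1]$ and equal to $1$ on $[-3/4,3/4]$. For $\omega=\pm1$ put $\beta_\omega(\xi)=\beta(\xi)(\xi-\omega/4)^2$. Since $\beta_\omega''=2$ on $[-3/4,3/4]$ and $\psi$ is bounded away from zero elsewhere, there is a $\gamma$, depending only on $s$, with

$$0<\gamma\le\tfrac12\min\{1,1-\chi(0)\},\qquad(\chi+t\beta_\omega)''>0\quad\text{for } 0<t\le\gamma. \tag{4.1}$$

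Choose $B\ge M_1$ such that, for all $q\ge1$ and both signs,

$$\sup|(\chi-\xi^2)^{(q+1)}|+\sup|\beta_\omega^{(q+1)}|\le B^q(q!)^\sigma.$$

For $l\ge0$ put

$$h_l=8^{-l},\qquad b_l=\tfrac14\gamma^l\min_{q\ge1}M_q^\theta(8^lB)^{-q}. \tag{4.2}$$

The minimum is attained because $M_q^{1/q}\to\infty$. We have $b_0\le1/4$ and $0<b_{l+1}\le\gamma b_l$.

Given signs $\omega_1,\omega_2,\dots$, define

$$c_0=0,\qquad c_{l+1}=c_l+\omega_{l+1}h_l/4,\qquad I_l=[c_l-h_l,c_l+h_l].$$

The two possible intervals $I_{l+1}$ are disjoint and lie in the interior of the middle half of $I_l$. Let $x^*$ be the common point of all $I_l$. Put $\varphi_0(x)=b_0x^2$ and $\varphi_{l+1}=\varphi_l+g_l$, where

$$g_l(x)=h_l^2\big[b_l(\chi(\xi)-\xi^2)+b_{l+1}\beta_{\omega_{l+1}}(\xi)\big],\qquad\xi=(x-c_l)/h_l.$$

The function $g_l$ is supported in $I_l$. By induction, $\varphi_l''>0$ everywhere and $\varphi_l(x)=a_l+b_l(x-c_l)^2$ on $I_l$ for some constant $a_l$. Indeed, if this holds for $l$, then on $I_l$,

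$$\varphi_{l+1}(x)=a_l+h_l^2\big[b_l\chi(\xi)+b_{l+1}\beta_{\omega_{l+1}}(\xi)\big]. \tag{4.3}$$

This has positive second derivative by (4.1), and it has the required form on the middle half of $I_l$.

By (4.2), for every $q\ge1$,

$$|g_l^{(q+1)}|\le b_l(8^lB)^q(q!)^\sigma\le\tfrac14\gamma^lM_q.$$

Since the $g_l$ are supported in $[-1,1]$, the sequence $\varphi_l$ converges uniformly, with all derivatives, to a function $f$. It satisfies $|f^{(q+1)}|\le M_q$, because $\sum_l\gamma^l\le2$ and $\varphi_0''\le1/2$. We have $f=\varphi_l$ outside $I_l$, so $f''>0$ except at $x^*$. Also $f'(x^*)=\lim\varphi_l'(c_l)=0$. Thus $f$ is strictly convex with minimizer $x^*$.

If $x\notin I_l$, then $f(x)=\varphi_l(x)\ge a_l+b_lh_l^2$. On the other hand, (4.3) gives

$$f_*\le f(c_l+h_l/2)\le a_l+b_lh_l^2(\chi(0)+\gamma).$$

Since $x^*$ lies in the middle half of $I_l$, we conclude that

$$x\notin I_l\ \Rightarrow\ f(x)-f_*\ge\gamma b_lh_l^2\quad\text{and}\quad|x-x^*|\ge h_l/2. \tag{4.4}$$

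Now choose the signs independently and uniformly, and fix the seed of the method. Let $l_j$ be the least $l\ge0$ such that $x_1,\dots,x_j\notin I_l$, with $l_0=0$. Because $f=\varphi_l$ outside $I_l$, we have $l_j\le l$ exactly when the first $j$ points generated for $\varphi_l$ avoid $I_l$. In that case $x_{j+1}$ is also the same for $f$ and for $\varphi_l$. So the event $l_j=l$, and on it the point $x_{j+1}$, are determined by $\omega_1,\dots,\omega_l$.

Given these signs, $I_{l+a}$ is uniformly distributed over $2^a$ disjoint intervals. The conditional probability that $l_{j+1}-l_j>a$ is therefore at most $2^{-a}$ for each $a\ge0$. It follows that the conditional expectation of $(3/2)^{l_{j+1}-l_j}$ is at most

$$1+\tfrac12\sum_{a\ge0}(3/4)^a=3.$$

Thus $\mathbb E(3/2)^{l_j}\le3^j$, and $l_j\ge3j$ has probability at most $(8/9)^j$. By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed sequence of signs such that, for almost every seed,

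$$x_1,\dots,x_j\notin I_{3j}\quad\text{for all large } j.$$

With (4.4), this proves the second conclusion. It also shows that no $x_j$ equals $x^*$, so $N(\varepsilon)\to\infty$ as $\varepsilon\to0$.

For small $\varepsilon$ with $N(\varepsilon)$ finite, put $l=3N(\varepsilon)$. Then $\varepsilon\ge\gamma b_lh_l^2$ by (4.4). If $q$ attains the minimum in (4.2), taking logarithms gives

$$\theta\Lambda(\varepsilon)\le\frac1q\log\frac{M_q^\theta}{\varepsilon}\le\log\frac{4B}{\gamma}+l\log\frac{512}{\gamma}.$$

Since $\Lambda(\varepsilon)\to\infty$, the first conclusion holds with $c=\theta/(4\log(512/\gamma))$. □

**Corollary 4.2.** *Let $M_q\ge(q!)^s$ for some $s>1$, and let $M_q^{1/q}$ be nondecreasing. The following are equivalent.*

1. *Some method achieves $N(\varepsilon)=O(\log\log(1/\varepsilon))$, with probability one, on each convex $C^\infty$ function on $\mathbb R^n$ that has a minimizer and satisfies (1.3). The implied constant may depend on the function.*
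2. *There are $B,s'\ge1$ such that $M_q\le B^q(q!)^{s'}$ for all $q\ge1$.*

*Proof.* The second statement implies the first by Theorem 3.4.

If the first holds, Theorem 4.1 gives a constant $C$ with $\Lambda(\varepsilon)\le C\log\log(1/\varepsilon)$ for small $\varepsilon$. Take $\varepsilon=e^{-a^2}$ for a large integer $a$, and let $q$ attain the minimum in (1.4). Then

$$\frac1q\log M_q+\frac{a^2}{q}\le2C\log a.$$

Hence $q\ge a^2/(2C\log a)\ge a$, and so $M_a^{1/a}\le M_q^{1/q}\le a^{2C}$. Since $a^a\le e^aa!$, we obtain $M_a\le e^{2Ca}(a!)^{2C}$ for all large $a$. Increasing $B$ covers the remaining indices. □

We close with three illustrations.

### 4.1. A Function with a Flat Direction

$$f(x,y)=x^4+\phi(y),\qquad\phi''(y)=e^{-1/y^2},\qquad\phi(0)=\phi'(0)=0.$$

This function is strictly convex and Gevrey of order $3/2$, and its minimizer is the origin. The space $V$ is the $y$-axis, so no Hölderian error bound or growth condition of finite order holds.

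With $E=\|\nabla f\|I$, an iteration of (1.2) multiplies the first coordinate by a number in $[2/3,1]$. From any starting point off the $y$-axis, algorithm (1.2) therefore needs at least a constant times $\log(1/\varepsilon)$ iterations. The algorithm of Theorem 3.4 needs $O(\log\log(1/\varepsilon))$.

### 4.2. Gevrey Functions of Large Order

Let $M_q=(q!)^s$ with $s\ge2$. Since $M_q\ge(q!)^2$, Theorem 4.1 applies with an absolute constant $c$. By (1.7), for every method some function in this class requires at least $cs\log\log(1/\varepsilon)-O(1)$ evaluations. For fixed $J$, the linear growth of $\kappa$ with $s$ in Theorem 3.4 is thus unavoidable. In particular, no method with a fixed number of evaluations per iteration can achieve $\kappa=1$ on all convex Gevrey functions with a minimizer.

### 4.3. A Class Beyond Gevrey

For $M_q=e^{q^2}$ we have $M_q\ge(q!)^2$ and $\Lambda(\varepsilon)=2\sqrt{\log(1/\varepsilon)}+O(1)$. For each convex $C^\infty$ function satisfying (1.3) at a minimizer, Theorem 3.4 gives $f_i-f_*\le e^{-c'i^2}$ for some $c'>0$ and all large $i$. By Theorem 4.1, no method with a fixed number of evaluations per iteration can replace $i^2$ by a higher power of $i$ on the whole class.
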